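# Restless Bandits under a Hidden Exogenous Markov Process: When Logarithmic Regret Is Possible, and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafni, Yemini and Cohen studied restless bandits driven by an exogenous global Markov chain and obtained logarithmic regret against a genie that knows the last global state. They assume that different global states have disjoint reward sets, so every reward reveals the state. We determine how far this assumption can be weakened, and at what cost. The exact condition is *trackability*: from a known state, the genie's own rewards determine its later choices. Without it, the regret is linear already for i.i.d. local rewards and known dynamics. With it, one algorithm has logarithmic regret for unknown restless dynamics. The price is a coefficient of $\ln t$ of size $\exp(S^{\Theta(1)})$, where $S$ bounds the number of global states. The lower bound holds with two arms, constant gaps and polynomial mixing time, and the regret is incurred on an ordinary i.i.d. bandit.

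## I. Introduction

In the model of [1], a global Markov chain, unaffected by the player, selects which local Markov chain generates the reward of each arm. The motivating application is spectrum access, where the global state describes the licensed users. The LEMP algorithm of [1] reads this state from each reward, which is possible because the reward sets of different states are disjoint.

This assumption is restrictive. A channel that reports only "busy" or "idle" violates it whenever there are three global states. We keep the model and benchmark of [1] and allow the reward sets to overlap.

### A. Performance Measure under a Hidden Global State

The genie of [1] knows the previous global state and plays the arm of highest expected value. Work on hidden regimes usually abandons state-aware benchmarks because they can force linear regret [2]. However, the player does not need the state itself. It needs only the genie's next arm, and only while it follows the genie. We ask when this is enough, and whether learning then remains polynomial in the number of states.

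### B. Main Results

1) *An Exact Condition:* Trackability depends only on the transition graph, the reward sets and the genie's rule. No weaker condition on these data guarantees sublinear regret (Theorem 1).

2) *Algorithm Development:* The Guess and Track (GAT) algorithm has regret $O(\ln t)$ on every trackable restless instance (Theorem 2). It needs no bound on the gap. Unlike LEMP, it needs a mixing bound that includes the global chain.

3) *An Exponential Lower Bound:* Our main result is that every policy with subpolynomial regret on trackable $S$-state instances has regret at least $\exp(S^{\Omega(1)})\ln t$ on a certain two-armed i.i.d. bandit (Theorem 3). GAT attains $\exp(O(S^3))\ln t$ there. By comparison, with $N$ arms, gap $\Delta$, a readable state and i.i.d. local rewards, one copy of UCB1 [3] per state gives $O(SN\Delta^{-1}\ln t)$.

### C. Related Work

Hidden global chains are studied against belief-based benchmarks in [2], [4], under rank or forgetting conditions. In [5], linear rewards allow the state to be recovered.

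Trackability is analogous to observability in supervisory control [6]. It is weaker than the deterministic filter condition of [7], where the next state is determined under every action and the learner sees true states during training. GAT borrows random restarts of a guessed policy from [8], and the testing of policies against reward targets from [9].

Exponential lower bounds for partially observed problems usually use combination locks, in which actions steer the state [10], [11]. The moment-matching bound of [12] has an uncontrolled latent context, with the best history-dependent policy as benchmark. Here actions affect no state, and every choice of the genie has an immediate advantage of constant size. The difficulty is to hide all these advantages with polynomially many states. We know of no earlier superpolynomial bound under these constraints. One component of the construction is the point-and-permute table of secure computation [13].

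## II. System Model and Problem Formulation

There are $N$ arms and a global chain $s_0,s_1,\ldots$ with transition probabilities $p_{su}$ and stationary law $\pi$. For each arm $i$ and global state $s$, a local chain $x_s^i(t)$ evolves on $\mathcal X_s^i\subseteq\mathcal X\subset(0,1]$ and has stationary mean $\mu_s^i$. All chains are finite, irreducible, aperiodic and independent, and they move in every slot. Write $Y_t$ for their joint state.

In slot $t$ the player selects arm $\phi(t)$ and sees only $x^{\phi(t)}_{s_t}(t)$. As in [1], let
$$V_s^i=\sum_u p_{su}\mu_u^i,\qquad V_s^*=\max_iV_s^i .$$
The maximizer $g(s)$ is assumed unique, and $\Delta=\min_{s,\,i\ne g(s)}(V_s^*-V_s^i)$. Put $v^*=\sum_s\pi_sV_s^*$. The regret is
$$R(t)=\mathbb E\sum_{n=1}^t\Big(x_{s_n}^{g(s_{n-1})}(n)-x_{s_n}^{\phi(n)}(n)\Big).$$

A *mistake* is a slot with $\phi(n)\ne g(s_{n-1})$. An instance is *memoryless* if every local chain is i.i.d. In that case $R(t)$ is at least $\Delta$ times the expected number of mistakes, and $p$ denotes the smallest positive global transition probability or local reward probability.

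Write $s\xrightarrow{x}u$ if $p_{su}>0$ and $x\in\mathcal X_u^{g(s)}$.

**Definition 1.** An instance is *trackable* if any two paths in this graph that start at the same state and carry the same rewards end at states with the same value of $g$.

Disjoint reward sets force the two paths to coincide, so they imply trackability.

For an example with overlapping sets, take $N\ge3$ channels of which exactly one is free. The free channel either stays or advances cyclically by one, with unequal probabilities. A free channel pays $1$ and a busy one pays $1/2$. The genie plays one of the two possible successors, and its reward identifies which occurred.

## III. The Guess and Track (GAT) Algorithm

GAT is given $\mathcal X$, a bound $S$ on the number of global states, and an integer bound $\tau$ on the total variation $1/4$-mixing time of $Y$.

### A. Design Principles of GAT

One wrong play may destroy the player's knowledge of the state. GAT therefore guesses the genie's rule and the current state together, and keeps a guess while it earns enough.

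A *guess* consists of a map $\hat g:[S]\to[N]$, edges $\hat E\subseteq[S]\times\mathcal X\times[S]$, and a set $U\subseteq[S]$. The number of guesses is
$$M=N^S2^{S^2|\mathcal X|+S}.$$
Executing a guess means repeating the following step. If $U$ is empty or $\hat g$ is not constant on $U$, halt. Otherwise play that arm, observe $x$, and replace $U$ by
$$\{u:(s,x,u)\in\hat E\text{ for some }s\in U\}.$$
In a trackable instance, the *correct* guess, consisting of $g$, the true edges and the current state, reproduces the genie forever.

A *run with target $v$* first plays arm 1 for a pause of $j\ge0$ slots, chosen with probability $2^{-j-1}$. It then executes a uniformly random guess. Let $Z_n$ be the reward of the first $n$ slots of the execution. The run *fails*, and ends, when the execution halts or
$$Z_n<nv-b(n),\qquad b(n)=14\tau n^{2/3}.$$

Epoch $e=1,2,\ldots$ has an exploration phase followed by an exploitation phase. Set $T_e=2^{2^e}$, $\ell_e=\lceil T_e^{1/4}\rceil$, $n_e=\lceil4M\ln T_e\rceil$ and $v_0=0$.

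### B. The Exploration Phases

GAT makes $n_e$ runs with target $v_{e-1}$, cutting each execution after $\ell_e$ slots. It sets $v_e$ to the largest value of $(Z_{\ell_e}-b(\ell_e))/\ell_e$ among executions that lasted $\ell_e$ slots. If there are none, it sets $v_e=0$.

### C. The Exploitation Phases

For exactly $T_e$ slots, GAT makes runs with target $v_e$, starting a new run only upon failure.

## IV. Regret Analysis

**Theorem 1.** On a memoryless instance that is not trackable, every policy has $\liminf R(t)/t>0$, even if it knows the instance and $s_0$.

*Proof.* Take a shortest pair of paths violating Definition 1, with initial state $s$ and rewards $x_1,\ldots,x_n$. Condition on the policy's random seed and the whole system up to a slot $t$ with $s_t=s$.

If fed these rewards, the policy would choose a fixed sequence of $n+1$ arms. This sequence differs from the genie's on at least one of the paths. With probability at least $p^{2n}$, the states and rewards follow that path until the first difference. Hence slots $t+1,\ldots,t+n+1$ contain a mistake with probability at least $p^{2n}\mathbb P(s_t=s)$. Summing over $t$ gives $\liminf R(t)/t\ge\Delta p^{2n}\pi_s/(n+1)$. ∎

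Replacing each local chain by independent draws from its stationary law preserves the graph, the reward sets and $g$. Thus no condition on these data that admits an untrackable instance can guarantee sublinear regret.

**Theorem 2.** On every trackable instance, GAT satisfies
$$\limsup_{t\to\infty}R(t)/\ln t\le16M(K+1)$$
for a finite constant $K$. For memoryless instances one can take
$$K=O\big((\tau S^2\Delta^{-1}p^{-2S^2})^3\big).\tag{1}$$

*Proof.* We first describe a single run and then sum over epochs. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** There are constants $v^+\ge v^*$ and $p_0,\gamma,C,K>0$ such that, conditionally on any past, a run has the following properties.

(a) With probability at least $p_0$, its execution, if continued forever, never halts and satisfies $Z_n\ge nv^+-b(n)$ for all $n$. If $v^+=v^*$, one can take $p_0=1/(2M)$.

(b) $\mathbb P(Z_\ell>\ell v^++b(\ell))\le C\exp(-\ell^{1/3}/C)$ for all $\ell$.

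(c) If the target is at least $v^+-\gamma$, and $\sigma$ is the failure time cut at any fixed bound, then $\mathbb E[\sigma v^+-Z_\sigma]\le K$.

**Lemma 2.** For memoryless instances, Lemma 1 holds with $v^+=v^*$ and with $K$ as in (1).

Call a target *good* if it lies in $[v^+-\gamma,v^+]$, and let $q_e$ be the probability that $v_e$ is not good. By (b), $\mathbb P(v_e>v^+)=O(T_e^{-4})$. If $v_{e-1}\le v^+$, then (a) gives $v_e\ge v^+-2b(\ell_e)/\ell_e$ except with probability $(1-p_0)^{n_e}$. For large $e$, therefore,
$$q_e\le O(T_e^{-2})+(1-p_0)^{n_e}.$$
So $\sum_e q_e<\infty$, and $q_e=O(T_e^{-2})$ if $v^+=v^*$.

Cut all runs at time $t$ and measure losses relative to $v^+$ per slot. A run with a good target loses at most $K+1$ in expectation, including its pause. An exploitation phase with a good target has at most $1/p_0$ runs in expectation. The epochs started by time $t$ have $T_{e-1}<t$, so their values of $\ln T_e$ sum to at most $4\ln t$. For large $e$, any value of $v_e$ governs at most $2T_e$ slots in expectation. The expected loss is thus at most
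$$16M(K+1)\ln t+O(\ln\ln t)+\sum_eq_e\min\{t,2T_e\}.$$

The genie earns $tv^*+O(1)$. If $v^+=v^*$, the last sum is $O(1)$ and the claim follows. If $v^+>v^*$, that sum is $o(t)$ by dominated convergence, so $R(t)\to-\infty$. ∎

**Theorem 3.** For every sufficiently large $S$ there are two-armed, memoryless, trackable instances $I_0$ and $I_\kappa$, with $\kappa$ in a finite set, as follows. All have $\Delta\ge1/100$. Their numbers of global states, their mixing times and the size of their common reward set are at most $S$. The instance $I_0$ has one global state, so it is an i.i.d. bandit. Write $R_0$ and $R_\kappa$ for the regrets.

(i) Every policy with $R_\kappa(t)=o(t^a)$ for all $a>0$ and all $\kappa$ satisfies
$$\liminf_{t\to\infty}R_0(t)/\ln t\ge\exp(S^{1/200}).$$

(ii) There is a horizon $t\ge\exp(S^{1/200})$ at which every policy has regret at least $t/S$ on one of the instances.

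(iii) GAT has logarithmic regret on all these instances, and $\limsup R_0(t)/\ln t\le\exp(O(S^3))$.

*Proof.* Section V constructs the instances from a large power of two $k$, with $m=k^6$. Fix a policy, and let $Q$ count its plays of arm 2 up to time $t$. Let $P_0$ and $P_\kappa$ be the laws of its history up to that time. The next two lemmas are proved in Appendices C and D.

**Lemma 3.** Each $I_\kappa$ is a memoryless trackable instance with $\Delta\ge1/100$, at most $m^{28}$ global states and mixing time $O(m^2)$. From any state, the genie plays arm 2 within $2m^2$ slots with probability at least $1/2$.

**Lemma 4.** The average of $\mathrm{KL}(P_0\|P_\kappa)$ over $\kappa$ is at most $2^{-k}\mathbb E_0Q$.

Let $t\ge8m^2$ and $\theta=t/(16m^2)$. By Lemma 3 and Hoeffding's inequality, the genie of $I_\kappa$ plays arm 2 at least $2\theta$ times, except with probability $e^{-t/(48m^2)}$. The genie of $I_0$ never plays it. Hence
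$$R_0\ge\tfrac{\theta}{100}P_0(Q>\theta),\qquad R_\kappa\ge\tfrac{\theta}{100}\big(P_\kappa(Q\le\theta)-e^{-t/(48m^2)}\big).$$
The Bretagnolle–Huber inequality [14, Thm. 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. With Lemma 4, it gives
$$R_0(t)+\max_\kappa R_\kappa(t)\ge\frac{t}{1600m^2}\Big(\tfrac12e^{-2^{-k}\mathbb E_0Q}-e^{-t/(48m^2)}\Big).\tag{2}$$

Choose the largest power of two $k$ with $k^{168}\le S$. Then $m^{28}\le S$, and $2^k/100\ge\exp(S^{1/200})$ for large $S$.

We have $\mathbb E_0Q\le100R_0(t)$. Suppose that $R_0(t)\le(1-a)2^k(\ln t)/100$ for some $a>0$ and infinitely many $t$. Then the right side of (2) is $\Omega(t^a)$ at these times, contrary to the hypothesis of (i). This proves (i).

For (ii), use $t=2^k$ and $Q\le t$ in (2). For (iii), apply Theorem 2 with $\tau=S$, noting that $I_0$ has $p=1/(10m^5)\ge1/S$. ∎

## V. The Hard Instances

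### A. Design Principles

Time is divided into rounds. Each round has one *low* slot, in which arm 2 is better. Playing arm 2 there yields a pointer to the next round's low slot, shifted by a secret key. Playing it elsewhere yields a decoy pointer, which favors slots where arm 1 is slightly better than usual.

True and decoy pointers cancel exactly. Apart from rare events, the cancellation survives as the player follows pointers from round to round. To sustain it, a decoy pattern must grow by a factor $1+O(1/k)$ per round, so it must eventually expire. Two staggered patterns ensure that an expiry is noticeable only after about $k$ correctly guessed keys.

### B. Rewards and Time Structure

Set $\eta=1/k$, $c=1/4$ and $\beta=1-1/m$. Identify $[m]$ with the field $\mathbb F_m$. A *label* is an element of the group $\mathcal L=\mathbb Z_5\times\mathbb F_m^5$. Fix an injection $\iota:\mathcal L\to[0,0.001]$.

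Each slot has a sign $\xi=\pm1$ and one label for each arm. The two rewards are
$$\tfrac12+\tfrac{\xi}{4}+\iota(\text{label 1})\qquad\text{and}\qquad0.48+\iota(\text{label 2}).$$
In $I_0$, all signs and labels are independent and uniform, so arm 1 is better by $0.02$.

The instance $I_\kappa$ has keys $\kappa\in\mathbb F_m^{2k}$, indexed by the round number modulo $2k$. A round has $m$ *play slots* followed by a *closing slot*. After every $2k$ rounds there is an *idle period*.

In closing and idle slots, the sign is a fresh fair sign and both arms carry the same label. Idle labels are uniform, and the idle period ends at the first label in a fixed set of density $m^{-2}$. Round 1 begins at slot 1.

### C. The Signs

Each round has a fresh configuration $\omega=(z,\chi_1,\chi_2)$. The low slot $z$ is uniform in $[m]$. Independently, draw a uniform affine bijection of $\mathbb F_m$. The *patterns* $\chi_1(j),\chi_2(j)\in\{\pm1\}$ are the first two binary coordinates of the image of $j$.

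Put $\chi_3=\chi_1\chi_2$. Each $\chi_h$ sums to zero over $[m]$. Distinct points have uniformly random distinct images, so
$$\mathbb E[\chi_h(i)\chi_{h'}(j)]=\mathbf 1_{\{h=h'\}}\,r(i,j),\qquad r(i,j)=\frac{m\mathbf 1_{\{i=j\}}-1}{m-1}.\tag{3}$$
Each $\chi_h(j)$ has mean zero, and negating both $\chi_1$ and $\chi_2$ preserves the law of $\omega$.

In round $n$, pattern $h\in\{1,2\}$ has *age* $(n+hk)\bmod 2k$. It is *young* if its age is below $k$ and *old* otherwise, so exactly one pattern is young. It *expires* in a round in which its age is $2k-1$. Its strength is
$$\varepsilon_h=\frac km\big(\beta(1-4\eta)\big)^{-\mathrm{age}}\in[k/m,\ e^9k/m].$$

For the vector $\xi\in\{\pm1\}^m$ of signs in the play slots, define
$$\bar\xi=\frac1m\sum_j\xi_j,\qquad G=\sum_j\big(\varepsilon_1\chi_1(j)+\varepsilon_2\chi_2(j)\big)\xi_j,\qquad W=\mathbf 1_{\{|\bar\xi|\le\eta,\ |G|\le\eta\}}.$$
Given $\omega$, the vector $\xi$ has density
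$$f=1-c(\xi_z-\bar\xi)+WG\tag{4}$$
with respect to the uniform law. This is a density because $f-1$ is odd in $\xi$ and $1/2\le f\le3/2$. Also, $\mathbb E_\omega f=1$ for every $\xi$.

### D. The Pointers

Primes refer to the next round, whose configuration $\omega'$ is drawn in the closing slot.

Play slots fall into five *classes*, numbered by $\mathbb Z_5$. Slot $z$ forms the low class. Any other slot $j$ has class $(\chi_1(j),\chi_2(j))$. In the closing slot, each class independently receives a *pointer* in $[m]$. The pointer of the low class is $z'$. The pointer of class $(\sigma_1,\sigma_2)$ equals $i$ with probability
$$\frac1m\prod_{h=1}^2\big(1+\psi_h\chi'_h(i)\big),\tag{5}$$
where
$$\begin{aligned}f\psi_h={}&\mathbf 1_{\{h\text{ does not expire}\}}(1-4\eta)\,W\sigma_h\big(1-c\xi_z+c(1+\beta^{-1})\bar\xi\big)\\&+\mathbf 1_{\{h\text{ is young in the next round}\}}\frac{c\,(1+c\bar\xi+WG)}{m\varepsilon'_h}.\end{aligned}\tag{6}$$

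To see that (5) is a distribution, it suffices to check $|\psi_h|\le1$. The second term of (6) has magnitude at most $3\eta/8$, which settles the case $W=0$. If $W=1$, put $f_0=1-c\xi_z\ge3/4$. The first term then has magnitude at most $(1-4\eta)(f_0+3\eta/4)\le f_0-9\eta/4$, while $f\ge f_0-5\eta/4$.

### E. The Labels

The labels let the player read at most one pointer per round. Each round uses the following independent uniform variables:

- a shift $o\in\mathbb Z_5$;
- pads $w_i\in\mathbb F_m$ for $i\in\mathbb Z_5$;
- masks $u_0,\ldots,u_{m-1}\in\mathcal L$, with $u_m=0$ by convention.

The *token* of slot $j$ is $(i,w_i,\text{filler})\in\mathcal L$, where $i=o+\mathrm{class}(j)$ and the filler is fresh and uniform in $\mathbb F_m^4$. In slot $j$, arm 1 has label $u_{j-1}-u_j$ and arm 2 has label $\mathrm{token}_j+u_j$.

The closing label of round $n$ has a fresh uniform $\mathbb Z_5$ coordinate and a table of five entries. Entry $i$ is
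$$w_i+(\text{pointer of class }i-o)+\kappa_n.$$

A *probe* is a play of arm 2 in a play slot. If the last probe of a round is at $j$, the later labels of arm 1 sum to $u_j$. This reveals the token $(i,w_i,\cdot)$ of slot $j$. The *reading* of the round is table entry $i$ minus $w_i$. It equals the pointer of the class of $j$, plus $\kappa_n$.

## VI. Conclusion

The logarithmic regret order of [1] extends from disjoint reward sets exactly as far as trackability. The polynomial dependence on the number of states does not extend, even with two arms and a known constant gap.

We have not optimized the exponent $1/200$, and the best exponent remains undetermined. The lower bound uses polynomially many reward values, and we do not know whether binary rewards suffice.

## Appendix A: Proof of Lemma 1

Let $F(Y_{n-1},Y_n)\in[0,1]$ have stationary mean $\bar F$. The function $h(y)=\sum_{n\ge1}(\mathbb E_yF(Y_{n-1},Y_n)-\bar F)$ satisfies $|h|\le2\tau$. The variables $F-\bar F+h(Y_n)-h(Y_{n-1})$ are martingale differences with conditional range at most $5\tau$. From any initial state and for either sign, Azuma's inequality gives
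$$\mathbb P\Big(\pm\sum_{i\le n}\big(F(Y_{i-1},Y_i)-\bar F\big)>4\tau+u\Big)\le e^{-2u^2/(25\tau^2n)}.\tag{7}$$

For fixed $(\hat g,\hat E)$, the pair $X_n=(Y_n,U_n)$ is a finite Markov chain. After halting, freeze $U$ and assign reward zero. The gain–bias equations [15, Sec. 8.2] give
$$Z_n=\sum_{i<n}J(X_i)+\mathcal M_n+O(1),\tag{8}$$
where $\mathcal M$ is a martingale with bounded increments. The gain $J$ is constant on each recurrent class and is elsewhere a convex combination of these constants.

Let $v^+$ be the largest gain of any recurrent class for any $(\hat g,\hat E)$, and call classes with this gain *top*. The correct guess shows that $v^+\ge v^*>0$.

**Part (a).** Suppose $v^+=v^*$. The correct guess is drawn with probability at least $1/M$. By (7), it violates the required inequality with probability at most $\sum_{n\ge1}e^{-8n^{1/3}}<1/2$.

In general, start in a top class, where the execution never halts. By (8), Azuma's inequality and Borel–Cantelli, $Z_n-nv^++b(n)\to\infty$ almost surely. This sequence therefore attains its minimum at some $n_0$. Subadditivity of $b$ gives $Z_{n_0+n}-Z_{n_0}\ge nv^+-b(n)$ for all $n$. Hence the event in (a) has positive probability from some state $(y,U)$. From any past, the pause and the random guess select this state and this $(\hat g,\hat E)$ with probability bounded below.

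**Part (b).** This follows from (8), $J\le v^+$ and Azuma's inequality.

**Part (c).** Choose $\gamma\in(0,1)$ so that every recurrent class that is not top has gain at most $v^+-2\gamma$. Optional stopping in (8) gives
$$\mathbb E[\sigma v^+-Z_\sigma]\le O(1)+\sum_n\mathbb P(\sigma>n,\ X_n\text{ is not in a top class}).$$
On the event in the sum, either the chain is still transient at time $\lfloor\gamma n/2\rfloor$, or it has entered a lower class by then. In the second case, $\sum_{i<n}J(X_i)\le n(v^+-3\gamma/2)$, whereas $Z_n\ge n(v^+-\gamma)-b(n)$. Hence $\mathcal M_n\ge\gamma n/2-b(n)-O(1)$.

Both cases have exponentially small probability in $n$, so the sum converges. There are finitely many guesses and initial states, so one constant $K$ serves for all. ∎

## Appendix B: Proof of Lemma 2

In a memoryless instance no execution beats the genie in expectation, so $v^+=v^*$. Call $(s,U)$ *unsafe* if a future mistake has positive probability, and *safe* otherwise. Safe states, including halted ones, lead only to safe states.

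Join $(s,\hat s)$ to $(u,\hat u)$ if $p_{su}>0$ and $(\hat s,x,\hat u)\in\hat E$ for some $x\in\mathcal X_u^{\hat g(\hat s)}$. If $(s,U)$ is unsafe, then for some $\hat s\in U$ a path leads from $(s,\hat s)$ to a pair with $\hat g(\hat u)\ne g(u)$. A shortest such path has fewer than $S^2$ edges. So each block of $S^2$ slots contains a mistake or ends in a safe state with conditional probability at least $q=p^{2S^2}$.

Set $\gamma=\Delta q/(16S^2)$ and let $n\ge(14\tau/\gamma)^3$, so that $b(n)\le\gamma n$. Consider the event that $\sigma>n$ and the state at time $n$ is unsafe. By Azuma's inequality, outside a set of probability $e^{-q^2n/(4S^2)}$, there have then been at least $qn/(4S^2)$ mistakes. Their gaps sum to at least $4\gamma n$, yet $Z_n\ge nv^*-2\gamma n$. Thus one of
$$\sum_{i<n}(V^*_{s_i}-v^*)\qquad\text{and}\qquad Z_n-\sum_{i<n}V_{s_i}^{\phi(i+1)}$$
is at least $\gamma n$. The first is controlled by (7), and the second is a martingale with bounded increments. So the event has probability at most $3e^{-\Omega(\gamma^2n/\tau^2)}$.

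Optional stopping now gives
$$\mathbb E[\sigma v^*-Z_\sigma]\le4\tau+\sum_n\mathbb P(\sigma>n,\text{ unsafe at }n)=O((\tau/\gamma)^3).\qquad∎$$

## Appendix C: Proof of Lemma 3

**States.** The *clock* records the round modulo $2k$ and the slot within it, or that the system is idle. In play slot $j$, the global state consists of:

- the clock, $\omega$, the shift, the pads and $u_j$;
- the current sign and both labels;
- the partial sums of $\xi_i$, $\chi_1(i)\xi_i$ and $\chi_2(i)\xi_i$;
- the sign $\xi_z$, if slot $z$ has occurred.

In other slots it consists of the clock, the next configuration, the sign and the label.

Both (4) and (6) depend on $\xi$ only through $\xi_z$ and the three sums, so this state is Markov. Rewards are functions of the state, so the instance is memoryless. There are $O(km^{27})$ states, which is at most $m^{28}$ for large $k$. We keep those reachable from idle states. There are $15m^5$ reward values.

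**Gaps.** Given the preceding state, the mean of $\xi_j$ is $\mathbb E[\xi_jf]/\mathbb E[f]$, where the expectations are over uniform $\xi_j,\ldots,\xi_m$. The denominator lies in $[1/2,3/2]$. The numerator is within $\eta$ of $-c(\mathbf 1_{\{j=z\}}-1/m)$.

For large $k$, the mean is therefore at most $-1/7$ when $j=z$ and at least $-2\eta$ otherwise. So the genie plays arm 2 exactly in low slots, and every gap is at least $1/100$.

**Trackability.** Take two genie paths from the same state with the same rewards. They have the same clock, since idle labels are observed.

Suppose they agree on $z$ in some round. They then agree on the index and pad of the low class, which are either in the common initial state or revealed by the labels from slot $z$ onward. The closing label then determines $z'$. By induction the paths always agree on the clock and the low slot, and these determine the genie's arm.

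**Mixing.** An idle period ends within $m^2$ slots with probability at least $1/2$, and $2k$ rounds take $o(m^2)$ slots. This proves the claim about arm 2.

It also shows that, from any state and with probability at least $1/2$, a fresh configuration is drawn and an idle period begins before slot $2m^2$. With conditional probability at least $(1-m^{-2})^{2m^2}\ge1/16$, no label ends that period by slot $2m^2$. On this event the state at slot $2m^2$ has a fixed law, independent of the initial state. Doeblin's bound gives mixing time $O(m^2)$.

Every idle state is reachable from every state, and idle states whose label does not end the period have self-loops. Hence the chain is irreducible and aperiodic. ∎

## Appendix D: Proof of Lemma 4

Continue the policy with arm 1 after slot $t$, until $t$ rounds are complete. After each round, also reveal the signs at all its probes except the last. Both changes can only increase the divergence. Under $I_0$, define rounds and readings by the same functions of the observed labels.

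The environment is exogenous, so the policy's action probabilities cancel in likelihood ratios. We may therefore compute these ratios with the actions fixed. Idle slots, and the signs in closing slots, contribute a factor of one.

**Step 1: What the labels reveal.** Condition on $\omega,\xi,\omega'$ and the pointers. If the round has no probe, its observed labels are jointly uniform.

Otherwise let $j$ be the last probe. For each $i<j$, the label in slot $i$ contains $u_i$ with coefficient $\pm1$ and no later mask. None of these masks occurs from slot $j$ onward. So the labels before $j$ are uniform and independent of all later labels.

The remaining play labels are in bijection with the token of $j$ and the masks $u_j,\ldots,u_{m-1}$, which are jointly uniform. Four table entries have pads that remain unseen. Hence the observed labels are uniform subject to the one constraint on the reading. Their density relative to $I_0$ is
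$$m\,\mathbf 1\{\text{pointer of the class of }j=\alpha_n\},\qquad\alpha_n:=\text{reading}-\kappa_n.\tag{9}$$

**Step 2: The posterior.** Let $B$ be the posterior density of $\omega$ at the start of a round, relative to its prior. If the previous round had no probe, then $B=1$. Otherwise, let $\alpha$ be that round's value from (9). Expanding (5) shows that
$$B=1+a_0(m-1)r(\alpha,z)+\sum_{h=1}^3a_h\chi_h(\alpha),\qquad|a_h|\le1\quad(0\le h\le3).$$

Indeed, let $L$ be the likelihood ratio of the current round, and let $j$ be its last probe. Averaging (9) over the pointer and $\omega'$ gives one. Bayes' rule therefore yields
$$L=\mathbb E[Bf],\qquad La_0'=\mathbb E[Bf\mathbf 1_{\{z=j\}}],\qquad La_h'=\mathbb E[Bf\psi_h\mathbf 1_{\{z\ne j\}}].\tag{10}$$
Here $\sigma_h=\chi_h(j)$ and $\psi_3=\psi_1\psi_2$. The expectations are over the prior of $\omega$ and a uniform $\xi_j$. If there is no probe, then $L=\mathbb E_\omega[Bf]$. In all cases $L\in[1/2,3/2]$.

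Define
$$A=\varepsilon_1a_1+\varepsilon_2a_2,\qquad D=A-c\beta a_0.$$
The *defect* $D$ measures the failure of the decoys to cancel the true pointer. It satisfies $|D|\le1$.

**Step 3: The cancellation.** Let $\zeta$ be $\xi$ with coordinate $j$ replaced by zero, and put $\Lambda=1+c\bar\zeta$.

First suppose $B=1$. The terms $WG$ and $W\chi_h(j)$ change sign when both patterns are negated, so they average to zero. For every $\xi$, (10) gives $L=1$ and $a_0'=\Lambda/m$. It also gives $\varepsilon_h'a_h'=c\beta\Lambda/m$ for the pattern that is young in the next round, and $a_h'=0$ for the old one. Thus
$$B=1\ \Longrightarrow\ L=1\text{ and }D'=0.\tag{11}$$

Call $\xi$ *regular* if $|\bar\xi|\le\eta/2$ and $|G|\le\eta/2$ for every configuration. There are at most $m^2$ pairs of patterns, and $m=k^6$. By Hoeffding's inequality, a uniform $\xi$ is irregular with probability at most
$$2e^{-k^4/8}+2m^2e^{-k^2/(32e^{18})}\le4^{-k}\tag{12}$$
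for large $k$.

Suppose $\xi$ is regular. Changing one sign changes $\bar\xi$ and $G$ by $O(k/m)$, so $W=1$ for every $\omega$ and both values of $\xi_j$. Then (4) and (6) are affine in $\xi_j$, and averaging over $\xi_j$ replaces $\xi$ by $\zeta$.

Write $r=r(\alpha,j)$ and $H=\sum_ir(\alpha,i)\zeta_i$, so that $|H|\le2$. From (3) and the independence of $z$ and the patterns,
$$\mathbb E[B\mathbf 1_{\{z=j\}}]=\tfrac1m+\beta a_0r,\qquad\mathbb E[B(\zeta_z-\bar\zeta)]=\beta a_0H,\qquad\mathbb E[BG\mid z]=AH.$$
Substituting in (10),
$$L=1+DH,\qquad La_0'=\Lambda\big(\tfrac1m+\beta a_0r\big)+\tfrac{AH}m.\tag{13}$$
The formula for $L$ also holds in a round without a probe, with $\zeta=\xi$.

Next we compute $L\varepsilon_h'a_h'$. We have $\mathbb E[B\chi_h(j)\mid z]=a_hr$ and
$$\frac1m\sum_{z\ne j}\big(1-c\zeta_z+c(1+\beta^{-1})\bar\zeta\big)=\beta\Lambda.$$
If pattern $h$ does not expire, then $\varepsilon_h'(1-4\eta)\beta=\varepsilon_h$. So the first term of (6) contributes $r\Lambda\varepsilon_ha_h$. The second term contributes
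$$\frac{c\beta}m\big(\Lambda(1-a_0r)+AH\big),$$
and only for the pattern that is young in the next round.

Let $d=\varepsilon_ha_h$ if pattern $h$ expires, and $d=0$ if neither does. Add the contributions and subtract $c\beta La_0'$. The terms without $r$ cancel. Since $\beta+1/m=1$, we obtain
$$D'=\frac{r\Lambda}L(D-d),\qquad\varepsilon_h'a_h'=\frac{r\Lambda}L\,\varepsilon_ha_h\quad\text{if }h\text{ is old in the next round}.\tag{14}$$
The common multiplier has magnitude at most $3|r|$.

**Step 4: Averaging over the keys.** Let $j_n$ be the last probe of round $n$. Set $\rho_n=3|r(\alpha_{n-1},j_n)|$ if rounds $n-1$ and $n$ both have probes, and $\rho_n=0$ otherwise. Rounds $n\le0$ have no probes and zero coefficients.

Call round $n$ *spoiled* if round $n-1$ has a probe and the signs of round $n$ are irregular. By (11) and (14), every unspoiled round satisfies
$$|D_{n+1}|\le\rho_n(|D_n|+|d_n|).$$
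In such a round, $|\varepsilon_ha_h|$ is also multiplied by at most $\rho_n$ for the pattern that is old in the next round.

Suppose rounds $n-2k,\ldots,n$ are unspoiled. Exactly one round $l\in[n-k,n-1]$ has an expiry. The expiring pattern was old in rounds $l-k+1,\ldots,l$, so $|d_l|\le\prod_{i=l-k}^{l-1}\rho_i$. Consequently,
$$|D_n|\le\prod_{i=n-k}^{n-1}\rho_i+\prod_{i=l-k}^{n-1}\rho_i.\tag{15}$$

Fix an outcome under $I_0$, whose law does not depend on $\kappa$, and draw $\kappa$ uniformly. Each product in (15) has between $k$ and $2k$ factors, which involve distinct keys. The factors are therefore independent. Each has mean at most
$$3\Big(\frac1m+\frac{\beta}{m-1}\Big)=\frac6m.$$
By (13), the average of $|L_n-1|$ is then at most $4(6/m)^k$. It is zero unless round $n-1$ has a probe.

Under $I_0$, the signs of a round are independent of earlier probes. By (12), the expected number of spoiled rounds is at most $4^{-k}\mathbb E_0Q$. Each spoiled round excludes at most $2k+1$ values of $n$ from the argument above, and for these we use $|L_n-1|\le1$.

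Finally, $-\ln L\le1-L+(L-1)^2/L\le1-L+|L-1|$ on $[1/2,3/2]$, and $\mathbb E_0L_n=1$. The chain rule gives
$$\operatorname{avg}_\kappa\mathrm{KL}(P_0\|P_\kappa)\le\sum_n\operatorname{avg}_\kappa\mathbb E_0|L_n-1|\le\big(4(6/m)^k+(2k+1)4^{-k}\big)\mathbb E_0Q.$$
For large $k$ this is at most $2^{-k}\mathbb E_0Q$. ∎
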